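# An exact regularization approach for MPCC problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Regularization methods for the MPCC (Mathematical Program with Complementarity Constraints) reach a solution only as a parameter tends to zero. We remove this limit by making the parameter a fixed function of the unknown. Assume that the data are smooth, that a relaxed feasible set is bounded, and that MPCC-MFCQ holds at every feasible point. We construct a single $C^2$ nonlinear program that satisfies the ordinary Mangasarian-Fromovitz condition. Its KKT points correspond one to one to the C-stationary points of the MPCC, and it has the same local and global minimizers. Wherever MPCC-LICQ holds, nondegeneracy and the index are preserved, and second-order points are M-stationary. The program involves an integral over the multipliers. If MPCC-LICQ holds everywhere, the integral can be dropped and the program is in closed form. Under MPCC-MFCQ alone, testing the KKT conditions of any program with this correspondence is NP-hard.**

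***Index Terms*—Mathematical programming with complementarity constraints, Exact regularization, Lifting, C-stationarity.**

## I. INTRODUCTION

The subject of this paper is the Mathematical Program with Complementarity Constraints

$$\begin{array}{ll}\min\limits_{x\in\mathbb R^n} & f(x)\\ \text{s.t.} & g(x)\le 0,\quad h(x)=0,\\ & 0\le G(x)\perp H(x)\ge 0,\end{array}\tag{MPCC}$$

where $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^q$, $h:\mathbb R^n\to\mathbb R^p$ and $G,H:\mathbb R^n\to\mathbb R^m$ are of class $C^\infty$.

Such programs model equilibria and lower-level optimality conditions [14]. When they are read as ordinary nonlinear programs, the Mangasarian-Fromovitz constraint qualification (MFCQ) fails at every feasible point. They therefore have their own qualifications and stationarity concepts [5], [17].

Most numerical methods replace the MPCC by a family of better behaved problems. Examples are relaxations [13], [18], smoothings [4], [7], [23] and penalties [2], [8]. In general a parameter has to be driven to a limit while the subproblems are solved more and more accurately. Kanzow and Schwartz [12] showed that several relaxations lose their guarantees when the subproblems are solved inexactly.

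Abdallah and Haddou [1] set out to eliminate the update of the regularization parameter $t$. They smooth the complementarity constraints with $\theta$-functions and turn $t$ into a variable by means of the Huyer-Neumaier penalty [9]. Their penalty is singular at $t=0$, where the solutions lie, and their analysis still sends a penalty parameter to infinity. Behind their approach is the following question:

*Can an MPCC be replaced by one smooth and regular nonlinear program, with no solution lost and no false stationary point added?*

The closest earlier result is the lifting of Stein [21]. It gives one regular program with the right minimizers, but every weakly stationary point becomes a KKT point.

We answer the question affirmatively. Suppose that the MPCC is feasible, that MPCC-MFCQ holds at all its feasible points, and that a relaxed feasible set is bounded. For each sufficiently small *fixed* $\varepsilon>0$, we obtain a program $(P_\varepsilon)$ in $n+m$ variables, with $C^2$ data, that has three properties.

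1. It satisfies MFCQ at every feasible point. Its KKT points correspond one to one to the C-stationary points of the MPCC, with equal objective values (Theorem 5.4).
2. The correspondence preserves local and global minimizers in both directions (Theorem 5.5).
3. At points where MPCC-LICQ holds, it preserves nondegeneracy and the index, and the second-order points are M-stationary (Theorem 5.6).

To our knowledge, no earlier reformulation has the first two properties together, even under MPCC-LICQ.

The main idea is to let $t$ be a function of $x$ that vanishes, among feasible points, exactly at the C-stationary ones. The smoothing is then switched off at the points we want to keep. Elsewhere it is too small to create a stationary point.

This function is an integral over the multipliers. If it is replaced by zero, the program is in closed form, and the only additional KKT points are weakly stationary points at which MPCC-LICQ fails. Proposition 6.3 shows that a computational cost is unavoidable under MPCC-MFCQ alone, unless P = NP.

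Section II contains the definitions. Section III introduces the auxiliary functions, and Section IV the formulation. Exactness is proved in Section V. Section VI gives examples and the limits of the result.

We write $|\cdot|$ for the Euclidean norm, $\circ$ for the componentwise product, $u_+=\max(u,0)$ and $u_-=\max(-u,0)$. The letters $C$ and $c$ denote positive constants that may change from line to line.

## II. DEFINITIONS FOR MPCC AND PRELIMINARIES

### A. Definitions for MPCC

Let $\mathcal Z$ be the feasible set of (MPCC), and let $\mathcal I^{00}(x)=\{i: G_i(x)=H_i(x)=0\}$. For $\lambda=(\lambda^g,\lambda^h,\lambda^G,\lambda^H)$ put

$$\mathcal L(x,\lambda)=f(x)+\lambda^g\cdot g(x)+\lambda^h\cdot h(x)-\lambda^G\cdot G(x)-\lambda^H\cdot H(x),$$

$$E(x,\lambda)=\big(\nabla_x\mathcal L(x,\lambda),\ \lambda^g\circ g(x),\ \lambda^G\circ G(x),\ \lambda^H\circ H(x)\big).$$

The map $E$ is affine in $\lambda$. We write it as $E(x,\lambda)=W(x)\lambda+b(x)$, with $b=(\nabla f,0,0,0)$.

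**Definition 2.1.** A *weak multiplier* at $x\in\mathcal Z$ is a vector $\lambda$ with $E(x,\lambda)=0$ and $\lambda^g\ge0$. The point $x$ is *weakly stationary* if it has one. It is

- *C-stationary* if some weak multiplier satisfies $\lambda_i^G\lambda_i^H\ge0$ on $\mathcal I^{00}(x)$;
- *M-stationary* if some weak multiplier satisfies, for each $i\in\mathcal I^{00}(x)$, either $\lambda_i^G,\lambda_i^H>0$ or $\lambda_i^G\lambda_i^H=0$;
- *S-stationary* if some weak multiplier satisfies $\lambda_i^G,\lambda_i^H\ge0$ on $\mathcal I^{00}(x)$;
- *B-stationary* if $\nabla f(x)\cdot d\ge0$ for every $d$ in the tangent cone of $\mathcal Z$ at $x$.

For a weak multiplier, $\lambda_i^G\lambda_i^H=0$ holds automatically outside $\mathcal I^{00}(x)$.

**Definition 2.2.** *MPCC-MFCQ* holds at $x\in\mathcal Z$ if $W(x)\lambda=0$ and $\lambda^g\ge0$ imply $\lambda=0$. *MPCC-LICQ* holds at $x$ if $W(x)$ is injective.

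These are the standard conditions. In particular, the signs of $\lambda^G$ and $\lambda^H$ are free.

**Definition 2.3** ([11])**.** Let $x$ be C-stationary and satisfy MPCC-LICQ, with multiplier $\lambda$. Let $\mathcal T(x)$ be the space orthogonal to the gradients of those components of $g,h,G,H$ that vanish at $x$. The point $x$ is *nondegenerate* if

- $\lambda^g_i>0$ whenever $g_i(x)=0$;
- $\lambda_i^G\lambda_i^H>0$ on $\mathcal I^{00}(x)$;
- $\nabla^2_{xx}\mathcal L$ is nonsingular on $\mathcal T(x)$.

Its *C-index* is the number of negative eigenvalues of this restricted form, plus the number of $i\in\mathcal I^{00}(x)$ with $\lambda_i^G,\lambda^H_i<0$.

For an ordinary program, the *reduced Hessian* is the Hessian of the Lagrangian restricted to the space orthogonal to the active gradients. A KKT point is *nondegenerate* if LICQ and strict complementarity hold and the reduced Hessian is nonsingular. Its *index* is the number of negative eigenvalues of the reduced Hessian.

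Our standing assumption is the following.

**(A)** The set $\mathcal Z$ is nonempty, MPCC-MFCQ holds at each of its points, and for some $\bar t>0$ the set
$$X=\{x: g(x)\le0,\ h(x)=0,\ G(x)\ge0,\ H(x)\ge0,\ G_i(x)H_i(x)\le \bar t^{\,2}\ \ \forall i\}$$
is bounded.

### B. Preliminaries

S-stationarity implies B-stationarity. Under MPCC-MFCQ one has [5], [17], [24]

$$\text{local minimizer}\ \Rightarrow\ \text{B-stationary}\ \Rightarrow\ \text{M-stationary}\ \Rightarrow\ \text{C-stationary}.\tag{II.1}$$

An *abnormal multiplier* of an ordinary program is a solution of its KKT system with the objective deleted. MFCQ holds at a feasible point if and only if the only abnormal multiplier there is zero.

We use Robinson's stability theorem in the following form [3, Theorem 2.87]. Consider constraints that are jointly $C^1$ in $(z,\varepsilon)$, with feasible sets $S_\varepsilon$. If MFCQ holds at $\bar z\in S_0$, then for $(z,\varepsilon)$ near $(\bar z,0)$ the distance from $z$ to $S_\varepsilon$ is at most a constant times the violation at $z$ of the constraints defining $S_\varepsilon$.

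For $I\subset\{1,\dots,m\}$, the *branch* $\mathcal Z_I$ is defined by $g\le0$, $h=0$, and

$$G_i\ge0,\ H_i=0\quad(i\in I),\qquad G_i=0,\ H_i\ge0\quad(i\notin I).$$

The set $\mathcal Z$ is the union of its branches. The KKT multipliers on $\mathcal Z_I$ are the weak multipliers with $\lambda_i^G\ge0$ for $i\in I$ and $\lambda_i^H\ge0$ for $i\notin I$. Under (A), each branch satisfies MFCQ.

## III. PRESENTATION OF THE SMOOTHING, GAUGE AND TILT FUNCTIONS

### A. A θ-smoothing that stays smooth at t = 0

For the function $\theta^1(t,u)=u/(u+t)$ of [1], [7], with $t>0$ and $u,v\ge0$, the equation $\theta^1(t,u)+\theta^1(t,v)=1$ means $uv=t^2$. We parametrize this curve with $t=s^3$. Put

$$r=\sqrt{y^2+4s^2},\qquad U(y,s)=\Big(\frac{y+r}{2}\Big)^3 .$$

**Lemma 3.1.** The function $U$ is $C^2$ on $\mathbb R^2$, its second derivatives are locally Lipschitz, and $U(y,0)=y_+^3$. For $s\ge0$:

(i) The map $y\mapsto(U(y,s),U(-y,s))$ is a bijection from $\mathbb R$ onto $\{u,v\ge0,\ uv=s^6\}$, with inverse $y=u^{1/3}-v^{1/3}$.

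(ii) $\partial_yU\ge0$, $\ r\,\partial_yU=3U$ and $|\partial_sU|\le6rs$. In particular, $|U(y,s)-U(y,0)|\le Cs^2$ on bounded sets.

(iii) If $y\ge0$, then $U(-y,s)\le s^3$ and $U(y,s)\ge\max(y^3,\ s^2r/2)$.

*Proof.* The function $U$ is positively homogeneous of degree three and $C^\infty$ away from the origin. This gives the regularity.

The nonnegative numbers $a=(r+y)/2$ and $a'=(r-y)/2$ satisfy $aa'=s^2$ and $a-a'=y$, which gives (i). For $r>0$ we have $\partial_ya=a/r$, $\partial_sa=2s/r$ and $a\le r$, which gives (ii). For $y\ge0$ we have $a'\le s$, $a\ge y$ and $a\ge r/2\ge s$, which gives (iii). ∎

### B. A gauge of C-stationarity

Let $N=1+q+p+2m$, and let $\mathbb S$ be the unit sphere of $\mathbb R^N$. For $\omega=(\lambda_0,\lambda)$ define

$$\Phi(x,\omega)=\big(W(x)\lambda+\lambda_0b(x),\ (\lambda_0)_-,\ (\lambda^g)_-,\ (\lambda^G\circ\lambda^H)_-\big),\qquad \varrho(x)=\min_{\omega\in\mathbb S}|\Phi(x,\omega)| .$$

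The function $\varrho$ is locally Lipschitz. Under (A), a point $x\in\mathcal Z$ is C-stationary if and only if $\varrho(x)=0$, because MPCC-MFCQ excludes $\lambda_0=0$.

Each component of $\Phi$ is positively homogeneous of degree one or two in $\omega$, and $|(1,\lambda)|\ge1$. Hence

$$\varrho(x)\le|\Phi(x,(1,\lambda))|\quad\text{for every }\lambda.\tag{III.1}$$

We replace $\varrho$ by the *gauge*

$$\tau(x)=\exp\Big(-\int_{\mathbb S}|\Phi(x,\omega)|^{-N}\,d\omega\Big)\in[0,1].\tag{III.2}$$

**Lemma 3.2.** The gauge is $C^\infty$ and has the same zeros as $\varrho$. All its derivatives vanish at these zeros. On bounded sets, $\tau\le C_l\,\varrho^{\,l}$ for every $l\ge1$.

*Proof.* Let $x$ range over a ball, and let $A(x)$ be the integral in (III.2). The map $\Phi(x,\cdot)$ is Lipschitz on $\mathbb S$, uniformly in $x$. Integrate over a cap of radius $\delta\le1$ centred at a minimizer of $|\Phi(x,\cdot)|$. This gives

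$$A(x)\ge c\,\delta^{N-1}(\varrho(x)+C\delta)^{-N}.$$

If $\varrho(x)=0$, letting $\delta\to0$ gives $A(x)=\infty$. Otherwise $A(x)$ is finite, and the choice $\delta=\min(\varrho(x),1)$ gives $A(x)\ge c/\varrho(x)$.

On the open set $\{\varrho>0\}$ we may differentiate under the integral sign, and $|\nabla^jA|\le C_j\varrho^{-N-j}$. So each derivative of $\tau=e^{-A}$ is bounded by $e^{-c/\varrho}$ times a power of $1/\varrho$. It is therefore $O(\varrho^l)$ for every $l$.

Extend these derivatives by zero. Since $\varrho$ is Lipschitz, each of them is $O(|x-\bar x|^2)$ near any zero $\bar x$ of $\varrho$. Each is thus differentiable at $\bar x$, with derivative zero. ∎

### C. A tilt driven by multiplier estimates

We use the least squares multiplier estimate of Glad and Polak [6], with its denominator cleared:

$$D(x)=\det(W^TW)\ge0,\qquad \nu(x)=-\operatorname{adj}(W^TW)\,W^Tb .$$

Both are polynomials in the values and gradients of the data. At $x\in\mathcal Z$, we have $D(x)>0$ if and only if MPCC-LICQ holds. The identity $D\lambda-\nu=\operatorname{adj}(W^TW)W^TE$ gives a constant $C_0$ such that

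$$|D(x)\lambda-\nu(x)|\le C_0\,|E(x,\lambda)|\qquad\text{for all }x\in X\text{ and all }\lambda.\tag{III.3}$$

We write $\alpha_i=\nu_i^G$ and $\beta_i=\nu_i^H$. The *tilt* is the function of three real variables

$$T(\alpha,\beta,y)=(\alpha_+^3\beta_+^3-\alpha_-^3\beta_-^3)\,y^2+(\alpha_+^3\beta_-^3-\alpha_-^3\beta_+^3)\,y .$$

The next lemma is read off from this formula.

**Lemma 3.3.** The tilt is $C^2$, its second derivatives are locally Lipschitz, and $T(\beta,\alpha,-y)=T(\alpha,\beta,y)$. Moreover:

(i) If $\alpha\beta=0$, then $T$ and its first and second derivatives vanish.

(ii) If $\alpha\beta>0$, then $T=\operatorname{sign}(\alpha)|\alpha\beta|^3y^2$. If $\alpha\beta<0$, then $T=\operatorname{sign}(\alpha)|\alpha\beta|^3y$.

(iii) $T=0$ if $y=0$, $\ \alpha T\ge0$ if $y>0$, and $\beta T\ge0$ if $y<0$.

(iv) On bounded sets, $|T|+|\partial_yT|\le C|\alpha\beta|^3$ and $|\partial_\alpha T|+|\partial_\beta T|\le C|\alpha\beta|^2$.

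## IV. AN EXACT REGULARIZATION APPROACH

Three ways of obtaining a single regular program from an MPCC are closest to ours.

The first is to fix $t>0$ in the relaxation of Scholtes [18] or in a smoothing [4], [7]. The KKT points are then in general infeasible for the MPCC. Along the Scholtes path, even the index can change in the limit [20].

The second is to minimize $f+\pi\,G\cdot H$ with the orthogonality condition removed. This can be exact for finite $\pi$ under MPCC-LICQ [2], [8]. However, it can have infeasible KKT points for every $\pi$, and it need not be exact under MPCC-MFCQ. Section VI gives examples of both.

The third is the lifting $G=y_+^3$, $H=y_-^3$ of Stein [21]. A quadratic variant is studied in [10]. The lifted program accepts all weakly stationary points, and it is degenerate whenever $\mathcal I^{00}\neq\emptyset$. Stein introduced a tilting regularization of it, through which he related the C-index to the ordinary index.

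We take the lifting and the idea of tilting from [21]. The idea of tying a smoothing parameter to a residual comes from smoothing Newton methods [15], where it is an update rule. Here the smoothing and the tilt are both fixed functions of the unknowns, and both vanish at every KKT point.

### A. Our formulation

Let $z=(x,y)\in\mathbb R^n\times\mathbb R^m$ and $T_i(z)=T(\alpha_i(x),\beta_i(x),y_i)$. For a fixed $\varepsilon>0$ we consider

$$\begin{array}{ll}\min\limits_{z} & J(z):=f(x)+\varepsilon\sum\limits_{i=1}^mT_i(z)+\varepsilon\,\tau(x)^2\\[1mm] \text{s.t.} & g(x)\le0,\quad h(x)=0,\\ & U(y_i,\varepsilon\tau(x))-G_i(x)=0,\quad i=1,\dots,m,\\ & U(-y_i,\varepsilon\tau(x))-H_i(x)=0,\quad i=1,\dots,m.\end{array}\tag{$P_\varepsilon$}$$

The last two groups of constraints express the $\theta^1$-smoothing with parameter $t=(\varepsilon\tau(x))^3$. All functions in $(P_\varepsilon)$ are $C^2$, with locally Lipschitz second derivatives. Their values at $z$ use only the values and gradients of the data at $x$.

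The *closed-form version* of $(P_\varepsilon)$ is obtained by putting $\tau\equiv0$. Unless we distinguish them, the statements below cover both versions.

Let $S_\varepsilon$ be the feasible set of $(P_\varepsilon)$, and put

$$Q(z)=f(x)+\varepsilon\sum_iT_i(z),\qquad \ell(x)=\big(x,\ G(x)^{1/3}-H(x)^{1/3}\big).$$

By Lemma 3.1, every $z\in S_\varepsilon$ equals $\ell(x)$. The map $\ell$ is a homeomorphism from $\mathcal Z$ onto $S_0$, and it is Hölder continuous with exponent $1/3$.

## V. EXACTNESS ANALYSIS

Assumption (A) holds throughout this section, and $\varepsilon\le\min(1,\bar t^{\,1/3})$. All the sets $S_\varepsilon$ then lie in the compact set $\ell(X)$. In the first two lemmas, the constants are independent of $\varepsilon$ and of the points considered.

**Lemma 5.1.** For all sufficiently small $\varepsilon>0$:

(i) $S_\varepsilon$ is nonempty and compact, MFCQ holds at each of its points, and every KKT multiplier satisfies $|\lambda|\le C$.

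(ii) For each $z\in S_\varepsilon$ there is $z'\in S_0$ with $|z'-z|\le C\varepsilon^2\tau(x)^2$ and $Q(z')\le J(z)$.

(iii) For each $z\in S_0$ there is $z'\in S_\varepsilon$ with $|z'-z|\le C\varepsilon^2\tau(x)^2$ and $J(z')\le Q(z)+2\varepsilon\tau(x)^2$.

*Proof.* Let $z\in S_0$. For the constraints defining $S_0$, the $y_i$-equation of an abnormal multiplier is $\lambda_i^G(y_i)_+^2=\lambda_i^H(y_i)_-^2$. This is equivalent to $\lambda_i^GG_i=\lambda_i^HH_i=0$. So the abnormal multipliers are the solutions of $W(x)\lambda=0$, $\lambda^g\ge0$, and MFCQ holds on $S_0$.

The constraints are jointly $C^1$ in $(z,\varepsilon)$, and $\nabla J$ is uniformly bounded on $\ell(X)$. Suppose that MFCQ or the multiplier bound failed along a sequence $\varepsilon_j\to0$. Normalizing the multipliers and passing to a subsequence would give a nonzero abnormal multiplier at a point of $S_0$. This is impossible.

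By compactness, Robinson's estimate holds with a single constant on a neighborhood of $S_0$, for all small $\varepsilon\ge0$. This neighborhood contains $S_\varepsilon$ when $\varepsilon$ is small. By Lemma 3.1(ii), the constraint functions of $S_0$ and $S_\varepsilon$ differ at $z$ by at most $C\varepsilon^2\tau(x)^2$. This gives the points $z'$ in (ii) and (iii), and shows that $S_\varepsilon\ne\emptyset$.

Finally, $Q$ and $J$ are Lipschitz on $\ell(X)$, uniformly in $\varepsilon$. Passing from $z$ to $z'$ thus changes them by at most $C\varepsilon^2\tau(x)^2\le\varepsilon\tau(x)^2$. Since $J=Q+\varepsilon\tau^2$, both inequalities follow. ∎

The next lemma is the central step.

**Lemma 5.2.** For all sufficiently small $\varepsilon>0$, every KKT pair $(z,\lambda)$ of $(P_\varepsilon)$ satisfies

$$\tau(x)=0,\quad x\in\mathcal Z,\quad \lambda\text{ is a weak multiplier at }x,\quad D(x)^2\lambda_i^G\lambda_i^H\ge0\ \ \forall i.\tag{V.1}$$

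*Proof.* Put $s=\varepsilon\tau(x)$, $r_i=\sqrt{y_i^2+4s^2}$ and $e=|E(x,\lambda)|$. By Lemma 5.1, $\lambda$ and $e$ are bounded. We also have $\lambda^g\ge0$ and $\lambda^g\circ g=0$.

Stationarity in $x$, together with $|\partial_sU|\le Cs$, gives

$$|\nabla_x\mathcal L(x,\lambda)|\le Cs+\varepsilon\sum_i|\nabla_xT_i|.\tag{V.2}$$

Stationarity in $y_i$ reads

$$\lambda_i^G\,\partial_yU(y_i,s)-\lambda_i^H\,\partial_yU(-y_i,s)+\varepsilon\,\partial_yT_i=0.\tag{V.3}$$

Multiplying by $r_i$ and using Lemma 3.1(ii), we obtain

$$3(\lambda_i^GG_i-\lambda_i^HH_i)+\varepsilon r_i\,\partial_yT_i=0.\tag{V.4}$$

Call the index $i$ *resolved* if $\min(|\alpha_i|,|\beta_i|)>2C_0e$.

*Case 1: $i$ is resolved.* By (III.3), $D>0$ and the multipliers $\lambda_i^G,\lambda_i^H$ have the signs of $\alpha_i,\beta_i$. Moreover $|\alpha_i|\le C|\lambda_i^G|$ and $|\beta_i|\le C|\lambda_i^H|$.

Suppose that $\alpha_i\beta_i<0$. Then each of the three terms of (V.3) is zero or has the sign of $\alpha_i$, and the third is nonzero. This is impossible. Hence $\alpha_i\beta_i>0$ and $\lambda_i^G\lambda_i^H>0$.

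By symmetry we may assume $y_i\ge0$. Then (V.4) and Lemma 3.1(iii) give

$$3|\lambda_i^G|G_i+2\varepsilon r_i|\alpha_i\beta_i|^3y_i=3|\lambda_i^H|H_i\le Cs^3 .$$

Since $G_i\ge y_i^3$ and $\lambda$ is bounded, it follows that

$$|\lambda_i^GG_i|+|\lambda_i^HH_i|\le Cs^3,\qquad |\nabla_xT_i|\le C\alpha_i^2y_i^2\le C\big(|\lambda_i^G|G_i\big)^{2/3}\le Cs^2 .$$

*Case 2: $i$ is not resolved.* Then $|\alpha_i\beta_i|\le Ce$. By Lemma 3.3(iv) and (V.4),

$$|\nabla_xT_i|\le Ce^2,\qquad |\lambda_i^GG_i-\lambda_i^HH_i|\le C\varepsilon e^3r_i.\tag{V.5}$$

One of $G_i,H_i$ is at most $s^3$. Hence $|\lambda_i^GG_i|+|\lambda_i^HH_i|\le Cs^3+C\varepsilon e^3$.

Combining the two cases with (V.2), and using the boundedness of $e$, we get $e\le Cs+C\varepsilon e$. For small $\varepsilon$ this yields

$$e\le Cs.\tag{V.6}$$

We now show that $s=0$. Suppose that $s>0$, and let $i$ be an index with $\lambda_i^G\lambda_i^H<0$. It is not resolved, so (V.5) and (V.6) give

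$$|\lambda_i^G|G_i+|\lambda_i^H|H_i\le Cs^3r_i .$$

By Lemma 3.1(iii), $\max(G_i,H_i)\ge s^2r_i/2>0$. Therefore $\min(|\lambda_i^G|,|\lambda_i^H|)\le Cs$.

Thus $|(\lambda^G\circ\lambda^H)_-|\le Cs$. From (III.1), (V.6) and Lemma 3.2 we obtain

$$\tau(x)\le C\varrho(x)\le Cs=C\varepsilon\,\tau(x).$$

For small $\varepsilon$ this contradicts $\tau(x)>0$.

So $s=0$, and $e=0$ by (V.6). Hence $x\in\mathcal Z$, $\lambda$ is a weak multiplier, and $\nu=D\lambda$. Every index with $\alpha_i\beta_i\neq0$ is now resolved, and so satisfies $\alpha_i\beta_i>0$. This is the last assertion of (V.1). ∎

**Lemma 5.3.** Let $(x,\lambda)$ satisfy (V.1), and let $z=\ell(x)$. Then $(z,\lambda)$ is a KKT pair of $(P_\varepsilon)$ and $J(z)=f(x)$. The Hessian of the Lagrangian of $(P_\varepsilon)$ at $(z,\lambda)$ is the quadratic form

$$(\xi,\eta)\ \mapsto\ \xi^T\nabla_{xx}^2\mathcal L(x,\lambda)\,\xi+2\varepsilon\sum_{i\in\mathcal I^{00}(x)}c_i\,\eta_i^2,\qquad c_i=\operatorname{sign}(\alpha_i)|\alpha_i\beta_i|^3.\tag{V.7}$$

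*Proof.* All derivatives of $\tau$ vanish at $x$. Up to second order at $z$, we may therefore replace $\tau$ by zero. The Lagrangian then becomes

$$\mathcal L(x,\lambda)+\sum_i\Big(\lambda_i^G(y_i)_+^3+\lambda_i^H(y_i)_-^3+\varepsilon T_i\Big).$$

The cubic terms vanish to second order at $z$, because $\lambda_i^G=0$ when $y_i>0$ and $\lambda_i^H=0$ when $y_i<0$.

By (III.3), $\alpha_i\beta_i=D^2\lambda_i^G\lambda_i^H\ge0$. If $\alpha_i\beta_i=0$, then $T_i$ vanishes to second order by Lemma 3.3(i). Otherwise $i\in\mathcal I^{00}(x)$ and $y_i=0$. By Lemma 3.3(ii), $T_i$ then has zero value, zero gradient and Hessian form $2c_i\eta_i^2$. ∎

Fix $\bar\varepsilon>0$ such that Lemmas 5.1 and 5.2 hold for $0<\varepsilon\le\bar\varepsilon$.

**Theorem 5.4.** Assume (A), and let $0<\varepsilon\le\bar\varepsilon$. The feasible set of $(P_\varepsilon)$ is nonempty and compact, and MFCQ holds at each of its points.

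(i) With the gauge (III.2), the KKT points of $(P_\varepsilon)$ are exactly the points $\ell(x)$ with $x$ C-stationary.

(ii) For the closed-form version, they are exactly the points $\ell(x)$ where $x$ is C-stationary, or is weakly stationary and violates MPCC-LICQ.

In both cases $J(\ell(x))=f(x)$ at every KKT point.

*Proof.* The first assertion is Lemma 5.1(i). By Lemmas 5.2 and 5.3, the KKT points are the points $\ell(x)$ for which some $\lambda$ satisfies (V.1), and $J=f$ at these points.

With the gauge, (V.1) forces $\varrho(x)=0$, so $x$ is C-stationary. Conversely, a C-stationary point and its multiplier satisfy (V.1).

With $\tau\equiv0$, condition (V.1) expresses C-stationarity when $D(x)>0$, and weak stationarity when $D(x)=0$. ∎

**Theorem 5.5.** Assume (A), let $0<\varepsilon\le\bar\varepsilon$, and consider either version of $(P_\varepsilon)$.

(i) The global minimizers of $(P_\varepsilon)$ are exactly the points $\ell(x)$ with $x$ a global minimizer of (MPCC).

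(ii) Let $z^*=\ell(x^*)$ be a KKT point such that $x^*$ is not B-stationary, as is the case if $x^*$ is not M-stationary. Then there are $c>0$ and points $z_j\in S_\varepsilon\setminus\{z^*\}$ converging to $z^*$ with
$$J(z_j)\le J(z^*)-c\,|z_j-z^*|^3 .$$

(iii) The local minimizers of $(P_\varepsilon)$ are exactly the points $\ell(x)$ with $x$ a local minimizer of (MPCC).

*Proof.* In this proof the constants may depend on $\varepsilon$ and $x^*$. We write $f^*=f(x^*)$.

(i) Both problems attain their minima. A global minimizer of $(P_\varepsilon)$ is a KKT point, by MFCQ. It is therefore of the form $\ell(x)$ with $x\in\mathcal Z$ and value $f(x)$. A global minimizer $x$ of (MPCC) is C-stationary by (II.1), so $\ell(x)$ lies in $S_\varepsilon$ and has value $f(x)$. Hence the two optimal values agree, and the minimizers correspond.

(ii) We first find $x_j\in\mathcal Z$ such that $\delta_j=|x_j-x^*|$ is positive, tends to zero, and

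$$Q(\ell(x_j))\le f^*-c\,\delta_j.\tag{V.8}$$

Suppose that $D(x^*)=0$. Then $\nu(x^*)=0$ by (III.3), so $T_i=O(|x-x^*|^6)$. Any feasible sequence that realizes a tangent descent direction satisfies (V.8) for large $j$.

Suppose that $D(x^*)>0$. Since $x^*$ is not S-stationary, there is $i\in\mathcal I^{00}(x^*)$ with, say, $\lambda_i^G<0$. By MPCC-LICQ there is a smooth curve $x(\delta)$ starting at $x^*$, along which $G_i=\delta$ and all other active constraints stay zero. It lies in $\mathcal Z$ for small $\delta\ge0$, and

$$f(x(\delta))=f^*+\lambda_i^G\delta+o(\delta).$$

Along its lift, the tilts behave as follows.

- $T_i\le0$, because $y_i>0$ and $\alpha_i<0$.
- $T_l=0$ for the other $l\in\mathcal I^{00}(x^*)$, because $y_l=0$.
- $T_l=O(\delta^3)$ for $l\notin\mathcal I^{00}(x^*)$, because $\alpha_l\beta_l$ vanishes at $x^*$.

So (V.8) holds in this case too.

Now $\tau(x_j)\le C\delta_j$. Lemma 5.1(iii) gives $z_j\in S_\varepsilon$ with

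$$J(z_j)\le f^*-c\,\delta_j+C\delta_j^2,\qquad |z_j-z^*|\le C\delta_j^{1/3}.$$

This proves (ii).

(iii) *From (MPCC) to $(P_\varepsilon)$.* Let $x^*$ minimize $f$ on $\mathcal Z\cap B$, where $B$ is a closed ball centred at $x^*$. By (II.1) and Theorem 5.4, $z^*=\ell(x^*)$ is a KKT point with $\tau(x^*)=0$ and $J(z^*)=f^*$. By Lemma 5.1(ii), it suffices to prove that $Q(\ell(x))\ge f^*$ for $x\in\mathcal Z$ near $x^*$.

Given such an $x$, let $I=\{i:G_i(x)>0\}$, so that $x\in\mathcal Z_I$. Let $w$ minimize $f+|\cdot-x|^2$ on $\mathcal Z_I\cap B$, and put $\delta=|w-x|$. Then

$$\delta^2\le f(x)-f(w)\le f(x)-f^* .$$

So $w$ is interior to $B$ when $x$ is near $x^*$. The KKT conditions on the branch give a vector $\lambda$ with $|E(w,\lambda)|=2\delta$, with $\lambda_i^G\ge0$ for $i\in I$, and with $\lambda_i^H\ge0$ for $i\notin I$. By (III.3) and the Lipschitz continuity of $\nu$,

$$\alpha_i(x)\ge-C\delta\quad(i\in I),\qquad \beta_i(x)\ge-C\delta\quad(i\notin I).$$

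Lemma 3.3(iii) and (iv) then give $T_i(\ell(x))\ge-C\delta^3$ for all $i$. Hence, for $x$ near $x^*$,

$$Q(\ell(x))\ge f(x)-C\,(f(x)-f^*)^{3/2}\ge f^* .$$

*From $(P_\varepsilon)$ to (MPCC).* Let $z^*$ be a local minimizer of $(P_\varepsilon)$. It is a KKT point $\ell(x^*)$, and $x^*$ is B-stationary by (ii). Since the branches satisfy MFCQ, $x^*$ is a KKT point of every branch that contains it.

On such a branch, with its multiplier $\lambda$, we have $f\ge\mathcal L(\cdot,\lambda)$. Moreover, $\mathcal L(\cdot,\lambda)$ has value $f^*$ and zero gradient at $x^*$. Consequently there are $M>0$ and a closed ball $B$ centred at $x^*$ such that

$$f(w)\ge f^*-M|w-x^*|^2\qquad\text{for all }w\in\mathcal Z\cap B.\tag{V.9}$$

Suppose that there are $x_j\in\mathcal Z\cap B$ with $x_j\to x^*$ and $f(x_j)<f^*$. Let $w_j$ minimize $f+4M|\cdot-x_j|^2$ on $\mathcal Z\cap B$, and put $\delta_j=|w_j-x_j|$. Then

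$$f(w_j)+4M\delta_j^2\le f(x_j)<f^*.\tag{V.10}$$

Together with (V.9), this gives $2\delta_j\le|w_j-x^*|$. By the triangle inequality, $\delta_j\le|x_j-x^*|$, so $w_j\to x^*$.

For large $j$, the point $w_j$ is thus a local minimizer of the MPCC with objective $f+4M|\cdot-x_j|^2$. By (II.1) it is C-stationary for that problem. Its multiplier $\lambda$ satisfies

$$|\Phi(w_j,(1,\lambda))|=|E(w_j,\lambda)|=8M\delta_j,\qquad \lambda^G\circ G(w_j)=\lambda^H\circ H(w_j)=0 .$$

By (III.1) and Lemma 3.2, $\tau(w_j)\le C\delta_j^2$. By (III.3), $|\alpha_i(w_j)|\le C\delta_j$ when $G_i(w_j)>0$, and $|\beta_i(w_j)|\le C\delta_j$ when $H_i(w_j)>0$. Hence $|T_i(\ell(w_j))|\le C\delta_j^3$ for all $i$.

Lemma 5.1(iii) now gives $z_j\in S_\varepsilon$ with $z_j\to z^*$ and $J(z_j)\le f(w_j)+C\delta_j^3$. By (V.10), $J(z_j)<f^*$ for large $j$. This contradicts the local minimality of $z^*$. ∎

**Theorem 5.6.** Assume (A), let $0<\varepsilon\le\bar\varepsilon$, and let $z=\ell(x)$ be a KKT point of either version of $(P_\varepsilon)$. LICQ holds at $z$ if and only if MPCC-LICQ holds at $x$. In that case:

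(i) $z$ is nondegenerate if and only if $x$ is nondegenerate, and then the index of $z$ equals the C-index of $x$.

(ii) The reduced Hessian at $z$ is positive semidefinite if and only if $x$ is M-stationary and $\nabla^2_{xx}\mathcal L$ is positive semidefinite on $\mathcal T(x)$.

*Proof.* At $z$ the constraint gradients are those of the system defining $S_0$. As in Lemma 5.1, their linear relations are the solutions of $W(x)\lambda=0$. This proves the first assertion.

The linearized lifting constraints are

$$\nabla G_i\cdot\xi=3(y_i)_+^2\,\eta_i,\qquad \nabla H_i\cdot\xi=-3(y_i)_-^2\,\eta_i .$$

So $(\xi,\eta)$ is orthogonal to the active gradients exactly when $\xi\in\mathcal T(x)$ and each $\eta_i$ with $i\notin\mathcal I^{00}(x)$ has the value that these equations assign to it. The components $\eta_i$ with $i\in\mathcal I^{00}(x)$ are free.

By (V.7), the reduced Hessian is therefore congruent to the direct sum of $\nabla^2_{xx}\mathcal L|_{\mathcal T(x)}$ and the diagonal matrix with entries $2\varepsilon c_i$, $i\in\mathcal I^{00}(x)$. Here $\nu=D\lambda$ with $D>0$. Thus $c_i$ is positive when $\lambda_i^G,\lambda_i^H>0$, negative when both are negative, and zero when their product is zero. The multiplier $\lambda^g$ is the same in the two problems. Both statements follow. ∎

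Since $(P_\varepsilon)$ is one regular program, solving it inexactly requires no coupling between a tolerance and a parameter.

**Corollary 5.7.** Assume (A), fix $0<\varepsilon\le\bar\varepsilon$, and use the gauge (III.2). Let $(z_j,\lambda_j)$, with $\lambda_j^g\ge0$, satisfy the stationarity, feasibility and complementarity conditions of $(P_\varepsilon)$ up to errors $\delta_j\to0$. Suppose that $z_j\to z=(x,y)$. Then $(\lambda_j)$ is bounded and $x$ is C-stationary.

Suppose in addition that MPCC-LICQ holds at $x$. Suppose also that the Hessian of the Lagrangian at $(z_j,\lambda_j)$ is at least $-\delta_j$ times the identity on the space orthogonal to the gradients of the equalities and of the $g_i$ with $g_i(x_j)\ge-\delta_j$. Then $x$ is M-stationary.

If MPCC-LICQ holds on all of $\mathcal Z$, the same conclusions hold for the closed-form version.

*Proof.* The point $z$ is feasible. If the multipliers were unbounded, normalizing them would give a nonzero abnormal multiplier at $z$. So they are bounded, $z$ is a KKT point, and Theorem 5.4 applies.

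Under LICQ the multipliers converge, and each vector orthogonal to the active gradients at $z$ is a limit of vectors from the stated spaces. The reduced Hessian at $z$ is therefore positive semidefinite, and Theorem 5.6(ii) applies. ∎

At a nondegenerate local minimizer of the MPCC, Theorem 5.6 shows that $(P_\varepsilon)$ satisfies LICQ, strict complementarity and the second-order sufficient condition. The classical local quadratic convergence of SQP [16] thus applies, even when $\mathcal I^{00}\neq\emptyset$.

## VI. EXAMPLES AND LIMITS

**Example 6.1.** Take the constraints $0\le x_1\perp x_2\ge0$ and $x_1,x_2\le2$. Assumption (A) holds, and so does MPCC-LICQ at every feasible point.

For $f=x_1-x_2$, the origin is weakly stationary, with multipliers $(1,-1)$. It is a KKT point of the untilted lifting, where the objective equals $y^3$. The only KKT point of $(P_\varepsilon)$ is the lift of the solution $(0,2)$.

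For $f=(x_1-1)^2+(x_2-1)^2$, the penalty $f+\pi x_1x_2$ has the infeasible KKT point $x_1=x_2=2/(2+\pi)$ for every $\pi>0$. The program $(P_\varepsilon)$ has exactly three KKT points, all nondegenerate. They lie over the two minimizers and over the origin, and their indices are $0$, $0$ and $1$.

The second objective also recalls why C-stationarity is the right first-order target; see [11], [19]. The two minimizers are its only M-stationary points. By the mountain pass principle, a regular program with a compact connected feasible set and two strict local minimizers has a third KKT point.

The next two constructions have linear data, no equality constraints, and distinct coordinates as the components of $G$ and $H$. Each has a point $\bar x$ with $G(\bar x)=H(\bar x)=0$ and $g(\bar x)<0$. This implies MPCC-MFCQ at every $x\in\mathcal Z$. Indeed, let $W(x)\lambda=0$ with $\lambda^g\ge0$. Pairing the gradient equation with $\bar x-x$ gives $\lambda^g\cdot g(\bar x)=0$. So $\lambda^g=0$, and then $\lambda=0$.

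**Example 6.2.** Consider the example of Scheel and Scholtes [17], with bounds added:

$$\min\ x_1+x_2-x_3\quad\text{s.t.}\quad x_3\le4x_1,\ \ x_3\le4x_2,\ \ x_1,x_2\le1,\ \ x_3\ge-1,\ \ 0\le x_1\perp x_2\ge0 .$$

Assumption (A) holds, with $\bar x=(0,0,-1/2)$, and the origin is the solution. At $(\delta,\delta,4\delta)$ the penalty $f+\pi x_1x_2$ equals $\pi\delta^2-2\delta$, so it is not exact for any $\pi$. Both versions of $(P_\varepsilon)$ are exact, by Theorem 5.5.

We give no efficient way to evaluate the gauge, and the next result explains why. Related hardness results for piecewise affine functions are in [22].

**Proposition 6.3.** For MPCCs with linear integer data that satisfy (A), it is NP-hard to decide whether the origin is C-stationary. Consequently, unless P = NP, no reformulation with the property in Theorem 5.4(i) admits a polynomial-time test of whether a given point lifts to a KKT point.

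*Proof.* Let the positive integers $n_1,\dots,n_m$ and the target $n_0$ form an instance of SUBSET SUM. In the variables $u,v,\xi\in\mathbb R^m$ and $\eta\in\mathbb R$, consider

$$\begin{array}{ll}\min & \sum_i\xi_i+n_0\eta\\ \text{s.t.} & u_i-n_i\eta-\xi_i\le0,\quad -v_i-\xi_i\le0,\quad 0\le u\perp v\ge0,\\ & u_i\le1,\quad v_i\le1,\quad -1\le\eta\le1,\quad \xi_i\le2 .\end{array}$$

The relaxed feasible set is bounded. The point with $u=v=0$, $\eta=0$ and all $\xi_i=1$ serves as $\bar x$. So (A) holds.

At the origin, let $\kappa_i,\kappa_i'\ge0$ be the multipliers of the first two groups of inequalities. Weak stationarity means

$$\kappa_i+\kappa_i'=1,\qquad \sum_in_i\kappa_i=n_0,\qquad \lambda_i^G=\kappa_i,\qquad \lambda_i^H=-\kappa_i' .$$

The condition $\lambda_i^G\lambda_i^H\ge0$ holds exactly when $\kappa_i\in\{0,1\}$. Thus the origin is C-stationary if and only if the instance has a solution. ∎

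## VII. CONCLUSION

Under MPCC-MFCQ and a boundedness assumption, an MPCC is equivalent to one regular $C^2$ program. The equivalence preserves C-stationary points, their values, and local and global minimizers. If MPCC-LICQ holds everywhere, the program can be taken in closed form. It then also preserves nondegeneracy and the index, and its second-order points are M-stationary.

Some limits remain. The threshold $\bar\varepsilon$ depends on the problem, and we have made no numerical tests. Where MPCC-LICQ fails, we separate points that are not M-stationary only at third order, through Theorem 5.5(ii). Finally, Proposition 6.3 does not exclude a closed-form regular program that preserves the local minimizers under MPCC-MFCQ and whose KKT points form a *subset* of the C-stationary points. We do not know whether one exists.
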